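\documentclass{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,mathtools,booktabs,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\de}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\rhoup}{\overline{\rho}}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{The exact region determined by Spearman's rho, Gini's gamma,
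Spearman's footrule and Blomqvist's beta}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Four of the five classical rank correlations depend affinely on the copula:
Spearman's rho, Gini's gamma, Spearman's footrule and Blomqvist's beta. We
determine their joint attainable region over all bivariate copulas. For each
value of beta, we find the sharp bound on rho plus any linear combination of
gamma and the footrule. It is obtained by minimizing two explicit piecewise
cubic functions, of two and three real variables, and is attained by a copula
supported on finitely many line segments. The rho-maximal copula is unique
whenever the pair formed by the footrule and gamma is interior to its range
for the given beta. As an application, if the other three coefficients vanish,
then $|\rho|\le5/16-\sqrt6/36$, and this bound is sharp. The proof starts from
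the sign--magnitude decomposition of Ansari, Rockel and Steinma\ss{}l. Folding
the magnitudes onto a circle yields an inequality under which the resulting
transport problem can be solved one pair at a time.
\end{abstract}

\section{Introduction}\label{sec:intro}

Rank correlations computed from the same pair of random variables constrain
one another, and their exact region records all of these constraints. For two
coefficients at a time, chosen among Spearman's rho, Kendall's tau, Gini's
gamma, Spearman's footrule and Blomqvist's beta, the regions are now known. The
last one, for rho and gamma, was found by Ansari, Rockel and Steinma\ss{}l
\cite{ARS}. Pairwise regions do not tell which values several coefficients can
take together. We answer that question for the four coefficients that are
affine in the copula, by determining
\begin{equation}\label{eq:region}
 \Omega\coloneqq\{(\beta(C),\phi(C),\gamma(C),\rho(C)):C\in\CC\}\subset\R^4,
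\end{equation}
where $\CC$ is the class of bivariate copulas. For $(U,V)\sim C$, the
coefficients are
\begin{equation}\label{eq:defs}
\begin{aligned}
 \beta(C)&=4C(\tfrac12,\tfrac12)-1,&
 \phi(C)&=1-3\,\E|U-V|,\\
 \gamma(C)&=2\,\E\bigl[|U+V-1|-|U-V|\bigr],\qquad&
 \rho(C)&=1-6\,\E(U-V)^2;
\end{aligned}
\end{equation}
see \cite[Chapter~5]{Nelsen} and \cite[Lemma~3.1]{ARS}.

Table~\ref{tab:literature} summarizes earlier work. The closest results are the
rho--gamma region \cite{ARS}, the rho--footrule region of Kokol Bukov\v{s}ek
and Stopar \cite{KS24} and Ansari and Rockel \cite{AR}, and the
$(\beta,\phi,\gamma)$-region of Kokol Bukov\v{s}ek and Moj\v{s}kerc
\cite{KM26}. Each is a projection of $\Omega$. None of the three triples in the
table involves rho.

\begin{table}[t]
\centering\small
\caption{Some exact regions for the classical coefficients.}
\label{tab:literature}
\begin{tabular}{@{}lll@{}}
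\toprule
Coefficients&Reference&Main tools\\
\midrule
$(\tau,\rho)$&\cite{SPT}&Perturbation of weighted permutations\\
$(\beta,\phi)$, $(\beta,\gamma)$, $(\phi,\gamma)$&\cite{KKMO,KM22}&
 Copula bounds and explicit extremizers\\
$(\phi,\rho)$&\cite{KS24,AR}&Bertino copulas; a periodic dual potential\\
$(\gamma,\rho)$&\cite{ARS}&Signs and magnitudes; a glued dual potential\\
$(\beta,\phi,\gamma)$, $(\phi,\gamma,\tau)$, $(\beta,\phi,\tau)$&
 \cite{KM26,KLMS,FKMORS}&Direct inequalities and explicit extremizers\\
$(\beta,\phi,\gamma,\rho)$&This paper&Signs and magnitudes; folding and insertion\\
\bottomrule
\end{tabular}
\end{table}

Since $\Omega$ is convex and has a reflection symmetry, it suffices to maximize
rho for given values $(b,f,g)$ of the other three coefficients. We describe this
boundary by three parameters. The first is $p=(1-b)/2$, the probability that
$U$ and $V$ lie on opposite sides of their medians. The other two, $d$ and
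$\sigma$, fix the slope of a supporting plane. Put
\begin{equation}\label{eq:plane}
 \mathsf B_{p,d,\sigma}(f,g)\coloneqq
 1-2d(1-f)+\tfrac32d^2-\tfrac\sigma2(1+2f-3g)-3\V(p,d,\sigma).
\end{equation}
Here $\V$, defined in \eqref{eq:V}, is the smaller of the minima of the two
piecewise cubic functions \eqref{eq:V1} and \eqref{eq:V2}. Let
\begin{equation}\label{eq:rhoup}
 \rhoup(b,f,g)\coloneqq\inf_{d,\sigma\in\R}
 \mathsf B_{(1-b)/2,\,d,\,\sigma}(f,g)\in[-\infty,\infty).
\end{equation}

\begin{theorem}[The exact region of the four affine coefficients]\label{thm:main}
\leavevmode
\begin{enumerate}[(i)]
\item Let $p\in[0,1]$ and $d,\sigma\in\R$. Every copula $C$ with
$\beta(C)=1-2p$ satisfies
\begin{equation}\label{eq:support}
 \rho(C)\le\mathsf B_{p,d,\sigma}\bigl(\phi(C),\gamma(C)\bigr).
\end{equation}
The copula $C_{p,d,\sigma}$ of Definition~\ref{def:extremizers} has this value
of beta, attains equality and is supported on finitely many line segments. If
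$d>0$, no other copula with this value of beta attains equality.
\item The region \eqref{eq:region} is
\begin{equation}\label{eq:exact}
 \Omega=\bigl\{(b,f,g,r):|b|\le1,\
 -\rhoup(-b,f-\tfrac32g,-g)\le r\le\rhoup(b,f,g)\bigr\}.
\end{equation}
\item Let $(f,g)$ be an interior point of
$\{(\phi(C),\gamma(C)):\beta(C)=b\}\subset\R^2$. Then exactly one copula has
the coefficients $(b,f,g,\rhoup(b,f,g))$. It is $C_{(1-b)/2,d,\sigma}$ for some
$d>0$ and $\sigma\in\R$.
\end{enumerate}
\end{theorem}

The formula for $\V$ retains a minimization over at most three real variables,
which we do not carry out in closed form for all parameters.
Proposition~\ref{prop:regimes} simplifies it in two ranges. One of them covers
the values taken under independence, and Corollary~\ref{cor:zero} gives
\begin{equation}\label{eq:zero-intro}
 \beta(C)=\phi(C)=\gamma(C)=0\quad\Longrightarrow\quad
 |\rho(C)|\le\frac5{16}-\frac{\sqrt6}{36}=0.2444\ldots,
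\end{equation}
with a sharp constant. Under $\gamma(C)=0$ alone, the sharp constant is
$0.3320\ldots$ \cite[Corollary~2.4]{ARS}. Kendall's tau is not affine and is
not treated here.

Following \cite{ARS}, we view a copula as a pairing of the magnitudes $|2U-1|$
and $|2V-1|$ in which every pair carries a sign. In the rho--gamma problem, the
negative pairs occupy an initial interval, and the positive pairs solve the
rho--footrule problem on the remaining interval. With four coefficients this
separation fails. The negative pairs can leave the origin, positive pairs can
jump over them, and both signs can occur at the same magnitude.

Three steps handle these effects. First, exchange arguments leave only two
possible shapes for an optimal pairing. Second, we wrap the magnitudes around a
circle of length $2d$, on which the best pairing joins points separated by half
of the mass. This step was suggested by the periodic potential of \cite{AR}.
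Third, we use the circle to bound the cost of pairing an interval after some of
its points have been paired with points outside. This insertion inequality,
Lemma~\ref{lem:insertion}, is additive over the outgoing pairs. Each of them can
therefore be optimized separately, and the separate optima fit together to form
a copula.

Section~\ref{sec:formulas} contains the boundary formulas and their
consequences. Section~\ref{sec:pairings} develops the pairing problem and
constructs the extremal copulas. Section~\ref{sec:proof} proves the insertion
inequality, the main theorem and the consequences.

\section{Boundary formulas and consequences}\label{sec:formulas}

Throughout, $p\in[0,1]$ and $d,\sigma\in\R$ are fixed, $\lambda$ is Lebesgue
measure, and
\[
 q=\frac{1-p}2,\qquad \kappa(z)=\tfrac12(2z-d)^2-\sigma z.
\]

\subsection{The rho--footrule input and two auxiliary functions}

For $m\ge0$, put $\Phi(m)=md^2$ if $d\le0$. If $d>0$, put
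\begin{equation}\label{eq:Phi}
 \Phi(m)=m\varepsilon^2-\tfrac43N(N+1)\varepsilon^3,\qquad
 N=\lfloor m/d\rfloor,\quad \varepsilon=\min_{i=1,2,\dots}|m/i-d|.
\end{equation}
We use the following result: for $m>0$,
\begin{equation}\label{eq:input}
 \Phi(m)=m\,\min\E\bigl(|X-Y|-d\bigr)^2,
\end{equation}
where the minimum is over all couplings of two uniform variables on $[0,2m]$.
For $d\le0$ this is immediate. For $d>0$ it is the theorem of Ansari and Rockel
\cite{AR}, in the form of \cite[Lemma~3.5]{ARS} with $\theta=m/d$, after
rescaling.

For $m,j\ge0$ and $L\in\R$, define
\begin{equation}\label{eq:h}
 h_{m,j}(L)=\begin{cases}
 \Bigl(m-L\Bigl\lfloor\dfrac{m+j}{2d-L}\Bigr\rfloor\Bigr)_+,&L<2d,\\[2mm]
 0,&L\ge2d.
 \end{cases}
\end{equation}
For $L>0$, this function takes values in $[0,m]$ and is nonincreasing in both
$L$ and $j$. Its jumps lie among the points $L=2d-(m+j)/i$, $i=1,2,\dots$.

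Let $c>0$, and let $\chi\ge0$ be a bounded nonincreasing function on
$(0,\infty)$ that vanishes for large arguments. Define
\begin{equation}\label{eq:J}
 J(c,\chi)=(c-d)^2-2\int_c^\infty\min\{L-c,\chi(L)\}\de L.
\end{equation}
Write $\LL(c,\chi)\ge c$ for the unique point at which $L-c-\chi(L)$ changes
sign. Then
\begin{equation}\label{eq:Jprime}
 \partial_cJ(c,\chi)=2\{\LL(c,\chi)-d\}.
\end{equation}

\subsection{The two boundary functions}

For $m_1,m_2,k\ge0$ with $m_1+m_2+k=q$, set $a=2m_1+k$ and
\begin{equation}\label{eq:V1}
 \V_1(m_1,m_2,k)=\int_a^{a+p}\kappa(z)\de z+\Phi(m_1)+\Phi(m_2)
 +\int_0^kJ\bigl(k+p,\,h_{m_1,\xi}+h_{m_2,k-\xi}\bigr)\de\xi.
\end{equation}
For $0\le a\le k\le q$ and $0\le n\le p/2$, set $m=q-k$ and
\begin{equation}\label{eq:Z}
\begin{gathered}
 Z_t(L)=\min\{k,h_{q,t}(L)\}\,\mathbf 1_{\{L<2d-k-t\}},\\
 \chi^1_\xi(L)=\min\{a,Z_{p-\xi}(L-\sigma)\},\qquad
 \chi^2_\xi(L)=\bigl(Z_\xi(L)-a\bigr)_+.
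\end{gathered}
\end{equation}
The function $Z_t(L)$ is nonincreasing in $t\ge0$ and in $L\in\R$, because
$h_{q,t}(L)\ge q\ge k$ whenever $L\le0$ and $L<2d$. Define
\begin{equation}\label{eq:V2}
\begin{aligned}
 \V_2(a,k,n)={}&\int_{a+n}^{a+p-n}\kappa(z)\de z-\sigma n^2+\Phi(m)
 +\int_0^nJ\bigl(p+a,\,\chi^1_\xi+\chi^2_\xi\bigr)\de\xi\\
 &+\int_0^aJ(k+p-n,\,h_{m,k-\zeta})\de\zeta
 +\int_a^kJ(k,\,h_{m,k-\zeta})\de\zeta.
\end{aligned}
\end{equation}
Finally, with the minima taken over the ranges just specified,
\begin{equation}\label{eq:V}
 \V(p,d,\sigma)=\min\{\min\V_1,\ \min\V_2\}.
\end{equation}

\begin{remark}[Parametrization of the boundary]\label{rem:param}
In the ranges used here, $h$ is piecewise affine in $(m,j,L,d)$, with finitely
many polyhedral pieces as long as $d$ stays away from $0$. Apart from $\Phi$
and polynomial terms, \eqref{eq:V1} and \eqref{eq:V2} are thus made up of
volumes of three-dimensional polytopes whose facets are translated linearly by
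the parameters. Both functions are therefore piecewise cubic.

For $d>0$, the uniqueness in Theorem~\ref{thm:main}(i) makes $\V$ differentiable
in $(d,\sigma)$. By \eqref{eq:identity} below, the coefficients of
$C_{p,d,\sigma}$ are then
\[
 \beta=1-2p,\qquad \phi=1-\tfrac32(d-\partial_d\V),\qquad
 \gamma=\tfrac13(1+2\phi)+2\partial_\sigma\V,\qquad
 \rho=\mathsf B_{p,d,\sigma}(\phi,\gamma).
\]
Restricting the infimum in \eqref{eq:rhoup} to $\sigma=0$ gives the sharp upper
bound on rho for given $(\beta,\phi)$. Restricting it to $\sigma=2d$ gives the
one for given $(\beta,\gamma)$.
\end{remark}

\subsection{Two consequences}

\begin{proposition}[Two elementary regimes]\label{prop:regimes}
\leavevmode
\begin{enumerate}[(i)]
\item If $d\le p/2$, then
\[
 \V(p,d,\sigma)=\min_{0\le a\le1-p}
 \Bigl\{\int_a^{a+p}\kappa(z)\de z+\Phi\bigl(\tfrac a2\bigr)
 +\Phi\bigl(q-\tfrac a2\bigr)\Bigr\}-\frac12\int_0^pD(D-\sigma)_+\de D.
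\]
\item Let $d\ge\frac12$ and $0\le\sigma<p$. Put $n=(p-\sigma)/2$ and
$\delta=2d-1-n$. If $|\delta|\le q$, then
\begin{equation}\label{eq:closed}
\begin{aligned}
 \V(p,d,\sigma)={}&q(d-q)^2+\frac p2\bigl\{(p-d)^2-(q+\delta)^2\bigr\}
 -\frac{\sigma p^2}4-\frac{\sigma^3}{12}\\
 &-qn^2+n\delta^2-\frac{|\delta|^3-(|\delta|-n)_+^3}{3}.
\end{aligned}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{corollary}[Three vanishing coefficients]\label{cor:zero}
With $r_*=5/16-\sqrt6/36$,
\[
 \{\rho(C):\beta(C)=\phi(C)=\gamma(C)=0\}=[-r_*,r_*].
\]
Each endpoint is attained by exactly one such copula, and that copula is not a
shuffle of the comonotonicity copula.
\end{corollary}

Both statements are proved in Section~\ref{sec:consequences}.

\section{Signed pairings and extremal copulas}\label{sec:pairings}

\subsection{From copulas to pairings}

A \emph{pairing} of a finite measure $\nu$ on $\R$ is a measure on
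$\{(x,y):x\le y\}$ whose two marginals add up to $\nu$. We call $x$ and $y$ the
lower and upper \emph{end} of a pair, and the pair \emph{diagonal} if $x=y$. A
\emph{signed pairing} is a measure $\pi$ on triples $(x,y,S)$, with $S=\pm1$,
that projects to a pairing of $\lambda|_{[0,1]}$. It is \emph{admissible} if its
negative pairs have mass $p/2$. Its positive pairs then have mass $q$. The cost
of $\pi$ is $\int\mathsf c\de\pi$, where
\begin{equation}\label{eq:cost}
\begin{aligned}
 \mathsf c(x,y,1)&=(y-x-d)^2,\\
 \mathsf c(x,y,-1)&=(x+y-d)^2-2\sigma x=\kappa(x)+\kappa(y)+\psi(y-x),
 \qquad\psi(D)=D(\sigma-D).
\end{aligned}
\end{equation}
The next lemma adapts \cite[Lemma~3.1]{ARS} to four coefficients.

\begin{lemma}[Moment identity]\label{lem:moments}
Let $(U,V)\sim C$, $X=2U-1$ and $Y=2V-1$. Let $A\le B$ be the ordered values of
$|X|$ and $|Y|$, and let $S=\sgn(XY)$. One half of the law of $(A,B,S)$ is a
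signed pairing $\pi$, which is admissible exactly when $\beta(C)=1-2p$. With
$\mu_\pm=\E[A\mathbf 1_{\{S=\pm1\}}]$,
\begin{gather}
 \phi=3\mu_+-\tfrac12,\qquad\gamma=2(\mu_+-\mu_-),\label{eq:mu}\\
 \rho=1-2d(1-\phi)+\tfrac32d^2-\tfrac\sigma2(1+2\phi-3\gamma)
 -3\int\mathsf c\de\pi.\label{eq:identity}
\end{gather}
Every signed pairing arises from a copula in this way.
\end{lemma}

\begin{proof}
Both magnitudes are uniform, so $\pi$ is a signed pairing and $\E(A+B)=1$.
We have $\beta=\E S$, $|X-Y|=B-SA$ and $|X+Y|=B+SA$. Hence \eqref{eq:defs} gives
\[
 \phi=1-\tfrac32\E(B-SA),\qquad\gamma=2\E[SA],\qquad\rho=1-\tfrac32\E(B-SA)^2.
\]
This proves \eqref{eq:mu}. It also proves \eqref{eq:identity}, since
$2\int\mathsf c\de\pi=\E(B-SA-d)^2-2\sigma\mu_-$.

Conversely, draw $(A,B,S)$ from $2\pi$ and an independent fair sign $\epsilon$.
Let $(X,Y)$ be $(\epsilon A,\epsilon SB)$ or $(\epsilon SB,\epsilon A)$,
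according to an independent fair coin. Then $X$ and $Y$ are uniform on $[-1,1]$.
\end{proof}

We call the copula just constructed the \emph{copula of} $\pi$. An admissible
pairing of least cost is called \emph{optimal}; one exists by weak compactness.
In view of \eqref{eq:identity}, our task is to show that its cost is
$\V(p,d,\sigma)$.

\subsection{The shape of an optimal pairing}

We use the standard exchange principle behind cyclical monotonicity; see
\cite[Chapter~5]{Villani}. Finitely many weighted pairs in the support of an
optimal pairing, or of a restriction of it, cannot be recombined at lower cost
while keeping their ends and the total negative weight. Otherwise the same
recombination on small neighbourhoods would lower the cost of the pairing. The
nesting below is typical of concave costs such as $\psi$; compare
\cite{McCann} and the extremizers in \cite{KS24}.

\begin{lemma}[Two shapes]\label{lem:shape}
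Up to null sets, an optimal pairing has the following properties. The lower and
upper ends of its positive pairs are comonotone. The positive pairs are all
diagonal if $d\le0$, and none is diagonal if $d>0$. The diagonal negative pairs
fill an interval, possibly empty, that contains no other ends. Moreover, one of
the following holds.
\begin{enumerate}[(I)]
\item All negative pairs are diagonal.
\item The nondiagonal negative pairs have positive mass, are nested in one
another, and enclose the diagonal ones. All ends of negative pairs precede all
upper ends of positive pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Positive pairs.} If $x<x'\le y'<y$, replacing $(x,y),(x',y')$ by
$(x,y'),(x',y)$ changes the cost by $-2(x'-x)(y-y')<0$. This gives
comonotonicity. Any pair can be replaced by two diagonal pairs of half its
weight. For a positive pair these cost $d^2$ in total, so
\begin{equation}\label{eq:short}
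 y-x\le2d_+\quad\text{for positive pairs.}
\end{equation}
If $d>0$, two diagonal positive pairs at a distance in $(0,2d)$ are improved by
pairing their ends with each other. Diagonal positive pairs thus have finite
support, and hence mass zero.

\emph{Negative pairs.} Replacement by diagonal pairs shows that $\psi(y-x)\le0$.
So $y-x\ge\sigma$ for every nondiagonal negative pair. Consider negative pairs
with $x<x'$ and $y<y'$, whose lengths $D$ and $D'$ are not both zero. If
$x'\le y$, passing to $(x,y'),(x',y)$ changes the cost by $-2(x'-x)(y'-y)<0$.
If $e=x'-y>0$, passing to $(x,y'),(y,x')$ changes it by
\[
 \psi(D+D'+e)+\psi(e)-\psi(D)-\psi(D')=-2DD'-2e(D+D'+e-\sigma)<0.
\]
This proves the nesting.

\emph{Pairs of different signs.} Let $(x,y)$ be negative with $0<x<y$, and let
$(x',y')$ be positive with $y'<y$. If $y'\ge x$, use instead the negative pair
$(x,y')$ and the positive pair $(x',y)$. The cost changes by
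$-2(x+x')(y-y')<0$. If $y'<x$, use the negative pair $(y',y)$ and the positive
pair $(x',x)$. The change is $2(x-y')(\sigma-y-x')$, which is negative because
$y\ge x+\sigma>\sigma$. This proves the last assertion of (II).

Finally, suppose that a positive pair with ends $z$ and $z'$ has $z$ strictly
between two points $z_1,z_2$ of the support of the diagonal negative part. If
$d>0$, exchange the roles of $z$ and $z_i$. The cost changes by the increment
of $(|\,\cdot-z'|-d)^2-\kappa$ from $z$ to $z_i$. This function is strictly
concave, so one of the two changes is negative. If $d\le0$, the positive pair
is diagonal, and the same argument applies to $-\kappa$. Together with the
nesting, this shows that the diagonal negative pairs fill an interval.
\end{proof}

\subsection{Folding onto a circle}

Let $R(\nu)$ be the least value of $\int(y-x-d)^2\de\pi$ over all pairings $\pi$
of $\nu$. Suppose that $d>0$ and that $\nu\le\lambda|_{[0,\ell]}$ has mass
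$2m>0$. Let $G$ be a primitive of the periodized density
$\sum_{i\in\Z}\nu'(\,\cdot+2di)$, so that $G(y+2d)=G(y)+2m$. A pairing of $\nu$
is \emph{balanced} if $G(y)-G(x)=m$ for almost all its pairs. For $d\le0$, we
use this word for the diagonal pairing. For the general theory of transport on
a circle, see \cite{DSS}; the following argument does not depend on it.

\begin{lemma}[Folding]\label{lem:folding}
For $d>0$,
\begin{equation}\label{eq:folding}
 R(\nu)\ge R^\circ(\nu)\coloneqq
 2\int_0^{2d}\!\int_{y-d}^{y}\bigl(G(y)-G(x)-m\bigr)_+\de x\de y.
\end{equation}
Suppose that $\nu$ vanishes below $x_0$, equals $\lambda$ on $[y_0,\ell]$, and
satisfies $G(y_0)-G(x_0)\le m$. Then $\nu$ has a unique balanced pairing, and
its cost is $R(\nu)=R^\circ(\nu)$.
\end{lemma}

\begin{proof}
Project to the circle $\R/2d\Z$. If the ends of a pair have circular distance
$e$, then $(y-x-d)^2\ge(d-e)^2$, with equality when $y-x\le2d$. The arcs of
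length at most $d$ that contain both ends, parametrized by their endpoints,
form a set of area $(d-e)^2/2$. The pairs have total mass $m$. Hence those
lying inside an arc of mass $w$ have mass at least $(w-m)_+$. Integration over
the arcs gives \eqref{eq:folding}.

A balanced pairing has $y-x<2d$. An arc of mass at most $m$ contains almost none
of its pairs, and an arc of larger mass meets almost all of them. Both
estimates are then equalities.

It remains to construct this pairing. The image of $\nu$ under $G$ has density
$\nu'(z)/G'(z)$ at $G(z)$. For almost every $w\in[0,m)$, list the points of
$[x_0,\ell]$ with $G(z)\in w+m\Z$ as $z_1<\dots<z_r$, and put
$\eta_i=\nu'(z_i)/G'(z_i)$. Since $z_{i+2}=z_i+2d$, the $\eta_i$ with odd index
sum to $1$, and so do those with even index. The hypothesis gives $z_2>y_0$.
Therefore
\[
 \eta_1\le\eta_3=\eta_5=\cdots,\qquad\eta_2=\eta_4=\cdots.
\]
A balanced pairing must give $(z_i,z_{i+1})$ the density $\alpha_i$ with
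respect to $w$ that is determined by $\alpha_0=0$ and
$\alpha_i=\eta_i-\alpha_{i-1}$. Equality of the two sums yields $\alpha_r=0$.
Since $\alpha_{i+2}-\alpha_i=\eta_{i+2}-\eta_{i+1}$, the even and the odd
subsequence of $(\alpha_i)_{0\le i\le r}$ are both concave. Their first and last
terms are among $0$, $\eta_1$ and $\eta_r$. Thus all $\alpha_i$ are nonnegative,
and they define the required pairing.
\end{proof}

\subsection{The extremal copulas}

Let $c>0$, and let $\chi_1,\chi_2$ be functions as in \eqref{eq:J}. A
\emph{split} of $(c;\chi_1,\chi_2)$ is a point $(u,v)\in[0,\infty)^2$ such that
$L=c+u+v$ satisfies
\begin{equation}\label{eq:split}
 \chi_1(L+)\le u\le\chi_1(L-),\qquad\chi_2(L+)\le v\le\chi_2(L-).
\end{equation}
A split exists, and necessarily $L=\LL(c,\chi_1+\chi_2)$. It is unique unless
both functions jump at $L$.

\begin{lemma}[Monotonicity of splits]\label{lem:monotone}
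Let $(u,v)$ be the unique split of $(c;\chi_1,\chi_2)$. If
$\tilde\chi_1\ge\chi_1$ and $\tilde\chi_2\le\chi_2$, every split
$(\tilde u,\tilde v)$ of $(c;\tilde\chi_1,\tilde\chi_2)$ satisfies
$\tilde u\ge u$ and $\tilde v\le v$.
\end{lemma}

\begin{proof}
If $\tilde L>L$, then $\tilde v\le\chi_2(L+)\le v$, and so $\tilde u>u$. If
$\tilde L<L$, then $\tilde u\ge\chi_1(L-)\ge u$, and so $\tilde v<v$. If
$\tilde L=L$ and $\tilde u<u$, then $(\tilde u,\tilde v)$ is a second split of
$(c;\chi_1,\chi_2)$, which is impossible.
\end{proof}

In the next definition, each family of pairs is weighted by Lebesgue measure in
its index.

\begin{definition}[The copulas $C_{p,d,\sigma}$]\label{def:extremizers}
\leavevmode
\begin{enumerate}[(1)]
\item Take $(m_1,m_2,k)$ and $a$ as in \eqref{eq:V1}. Fill $[a,a+p]$ with
diagonal negative pairs. For $\xi\in[0,k]$, let $(u(\xi),v(\xi))$ be a split of
$(k+p;h_{m_1,\xi},h_{m_2,k-\xi})$, and form the positive pair
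\begin{equation}\label{eq:crossing}
 \bigl(a-(k-\xi)-u(\xi),\ a+p+\xi+v(\xi)\bigr).
\end{equation}
On each of $[0,a]$ and $[a+p,1]$, give the unused mass its balanced pairing,
with positive sign. Call the result $\pi_1(m_1,m_2,k)$.
\item Take $(a,k,n)$ and $m$ as in \eqref{eq:V2}. For $\xi\in[0,n)$, let
$(u(\xi),v(\xi))$ be a split of $(p+a;\chi^1_\xi,\chi^2_\xi)$. Define
$z\colon[0,p]\to[0,k]$ and $t\colon[0,k]\to[0,p]$ by
\begin{equation}\label{eq:zt}
\begin{gathered}
 z(\xi)=u(\xi),\quad z(p-\xi)=a+v(\xi)\quad(\xi<n),\qquad
 z=a\ \text{ on }[n,p-n],\\
 t(\zeta)=\lambda\{\xi:z(\xi)>\zeta\}.
\end{gathered}
\end{equation}
Place the negative ends at the points $\xi+z(\xi)$. Join those with indices
$\xi$ and $p-\xi$ for $\xi<n$, and make the others diagonal. For
$\zeta\in[0,k]$, form the positive pair with lower end $\zeta+p-t(\zeta)$ and
length $\LL(k+t(\zeta),h_{m,k-\zeta})$. Give the unused mass in $[p+k,1]$ its
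balanced pairing, with positive sign. Call the result $\pi_2(a,k,n)$.
\end{enumerate}
Choose a family and parameters that attain the minimum in \eqref{eq:V}. The
copula of the corresponding pairing is $C_{p,d,\sigma}$.
\end{definition}

In each of the two splits, the possible jump locations of one function increase
strictly with $\xi$, while those of the other decrease strictly. The split is
therefore unique for all but countably many $\xi$, which we ignore. By
Lemma~\ref{lem:monotone}, in (1) the function $u$ is nonincreasing and $v$ is
nondecreasing, and in (2) the function $z$ is nondecreasing. The existence of
the balanced pairings is proved in Theorem~\ref{thm:value}. The rho--gamma
extremizers of \cite{ARS} belong to the first family, with $m_1=k=0$.

\section{The insertion inequality and proof of exactness}\label{sec:proof}

\subsection{Inserting the ends of outgoing pairs}

Let $m\ge0$, $k>0$ and $\ell=2m+k$. A measure of mass $k$ dominated by
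$\lambda|_{[0,\ell]}$ has quantile function $\xi+v(\xi)$, $\xi\in[0,k]$, where
$v$ is nondecreasing with values in $[0,2m]$. Every such $v$ occurs. Let $\nu_v$
be the measure that remains when this mass is removed from
$\lambda|_{[0,\ell]}$. Define
\begin{equation}\label{eq:H}
 \Lambda_{m,j}(s)=\lambda\{L>0:h_{m,j}(L)>s\},\qquad
 H_{m,j}(v)=2\int_0^v\bigl(d-\max\{\Lambda_{m,j}(s),k+s\}\bigr)\de s.
\end{equation}

\begin{lemma}[Insertion inequality]\label{lem:insertion}
For every nondecreasing $v\colon[0,k]\to[0,2m]$,
\begin{equation}\label{eq:insertion}
 R(\nu_v)\ge\Phi(m)+\int_0^kH_{m,k-\xi}(v(\xi))\de\xi.
\end{equation}
Suppose that, for almost every $\xi$,
\begin{equation}\label{eq:tight}
 \Lambda_{m,k-\xi}(s)>k+s\qquad\text{for all }0<s<v(\xi).
\end{equation}
Then equality holds in \eqref{eq:insertion}, and $\nu_v$ has a balanced pairing
with this cost.
\end{lemma}

\begin{proof}
If $d\le0$ or $m=0$, then $R(\nu_v)=\Phi(m)$, the integral is nonpositive, and
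\eqref{eq:tight} forces $v=0$ almost everywhere. So let $d,m>0$. We slide the
removed mass from the left end of the interval to its final position and
follow $R^\circ$ along the way.

\emph{The derivative.} For $0\le s\le2m$, let $\nu^s=\nu_{\min(v,s)}$, and let
$G_s$ be its periodized primitive. Since $\nu^0=\lambda|_{[k,\ell]}$,
Lemma~\ref{lem:folding} and \eqref{eq:input} give $R^\circ(\nu^0)=\Phi(m)$.
At time $s$, the moving part of the removed mass fills the interval
\[
 I_s=\{\xi+s:v(\xi)>s\},
\]
which ends at $k+s$ if it is nonempty. The function $s\mapsto\nu^s([0,y])$ is
Lipschitz, with derivative $\mathbf 1_{I_s}(y)$ for almost every $(s,y)$.

Write $\Delta(L)=G_s(y)-G_s(y-L)$. When \eqref{eq:folding} is differentiated
in $s$, each $y\in I_s$ contributes as a right and as a left endpoint of an
arc. Passing to complementary arcs in the second case, its contribution is
\[
 2\lambda\{L\in(0,d):\Delta(L)>m\}-2\lambda\{L\in(d,2d):\Delta(L)<m\}.
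\]
Let $L_s(y)$ be the solution of $\Delta(L)=m$ nearest to $d$. Then
\begin{equation}\label{eq:derivative}
 R^\circ(\nu_v)=\Phi(m)+2\int_0^k\!\int_0^{v(\xi)}\{d-L_s(\xi+s)\}\de s\de\xi.
\end{equation}

\emph{A counting identity.} Let $F$ be the periodized primitive of
$\lambda|_{[0,\ell]}$, with $F(0)=0$. Its slopes lie in $\{N,N+1\}$, where
$N=\lfloor\ell/(2d)\rfloor$. Fix $y=\xi+s\in I_s$ with $0<s\ne m$, and put
$j=k-\xi$ and $\Lambda=\Lambda_{m,j}(s)$. We claim that, for $L>k+s$,
\begin{equation}\label{eq:counting}
 F(y)-F(y-L)<\xi+m\quad\Longleftrightarrow\quad s<h_{m,j}(L).
\end{equation}
Both sides are false if $L\ge2d$. Otherwise put $\omega=2d-L$, so that
$y+\omega<2d$. In terms of the complementary arc $(y,y+\omega)$, the left side
says that
\[
 \sum_{i\ge0}\min\{\omega,(\ell-y-2di)_+\}>m+j.
\]
If a term of this sum is positive, all earlier terms equal $\omega$. With
$i=\lfloor(m+j)/\omega\rfloor$, the inequality is thus equivalent to
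$\ell-y-2di>m+j-i\omega$. This is $s<m-iL$, which proves \eqref{eq:counting}.

\emph{The inequality.} We show that $\Delta(L)>m$ for every
$L>L_0\coloneqq\max\{\Lambda,k+s\}$. If $L\ge2d$, then $\Delta(L)\ge2m$.
Otherwise the removed mass lies in $[0,2d)$, and there are two cases.
\begin{enumerate}[(a)]
\item Suppose that $y+\omega\ge k+s$. The complementary arc then contains
removed mass $k-\xi$, so $\Delta(L)=F(y)-F(y-L)-\xi$. By \eqref{eq:counting},
this last expression is at least $m$ for all $L>L_0$. Equality would make $F$
constant on $[y-L,y-L_0]$. Then $N=0$, $F(y-L)\in\ell\Z$ and $F(y)=y$. It would
follow that $s-m\in\ell\Z$, contrary to $0<|s-m|<\ell$.
\item Suppose that $y+\omega<k+s$. The complementary arc then lies in $I_s$, so
$\omega\le k$ and its mass $2m-\Delta(L)$ is at most $N\omega$. If $N=0$, this
gives $\Delta(L)=2m$. If $N\ge1$, then
\[
 \Delta(L)\ge NL-(k-\omega)\ge N(L-k+\omega)>N\omega\ge2m-\Delta(L).
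\]
\end{enumerate}
Hence $L_s(y)\le L_0$. Now \eqref{eq:folding} and \eqref{eq:derivative} give
\eqref{eq:insertion}.

\emph{Equality.} Assume \eqref{eq:tight}, and let $k+s<L<\Lambda$. Since
$y-L<0$, the interval $(y-L,y)$ contains removed mass $\xi$. By
\eqref{eq:counting},
\[
 \Delta(L)\le F(y)-F(y-L)-\xi<m.
\]
Thus $L_s(y)=\Lambda$, and $R^\circ(\nu_v)$ equals the right side of
\eqref{eq:insertion}.

It remains to check the hypothesis of Lemma~\ref{lem:folding}. If $v=0$ almost
everywhere, take $x_0=y_0=k$. Otherwise take $x_0=0$ and $y_0=k+v(k-)$. The last
display implies $F(\xi+s)<\xi+m$. Letting $\xi+s\uparrow y_0$, we obtain
$G(y_0)-G(0)\le F(y_0)-k\le m$, as required.
\end{proof}

\subsection{Optimizing one pair at a time}

\begin{lemma}[The cost of one pair]\label{lem:scalar}
For $i=1,2$, let $\Lambda_i$ be bounded and nonincreasing on $[0,A_i]$. Let
$\chi_i$ be nonincreasing on $(0,\infty)$, with
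$\chi_i(L)=\lambda\{\Lambda_i>L\}$ outside a countable set. For $c>0$, the
minimum of
\[
 Q(u,v)=(c+u+v-d)^2+2\int_0^u(d-\Lambda_1(s))\de s+2\int_0^v(d-\Lambda_2(s))\de s
\]
over $[0,A_1]\times[0,A_2]$ is $J(c,\chi_1+\chi_2)$. The minimizers are the
splits of $(c;\chi_1,\chi_2)$.
\end{lemma}

\begin{proof}
The function $Q$ is convex. With $L=c+u+v$, its partial derivatives are
$2(L-\Lambda_1(u))$ and $2(L-\Lambda_2(v))$, with one-sided limits at jumps. The
first-order conditions are therefore \eqref{eq:split}. At a split,
$\int_0^u(\Lambda_1-L)=\int_L^\infty\chi_1$, and similarly for $v$. Hence
\[
 Q(u,v)=(c-d)^2-(L-c)^2-2\int_L^\infty(\chi_1+\chi_2)=J(c,\chi_1+\chi_2).\qedhere
\]
\end{proof}

We will apply the lemma in the following form. For $c\ge k$,
\begin{equation}\label{eq:pointwise}
 \min_{\substack{0\le u\le2m_1\\0\le v\le2m_2}}
 \bigl\{(c+u+v-d)^2+H_{m_1,j_1}(u)+H_{m_2,j_2}(v)\bigr\}
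 =J(c,h_{m_1,j_1}+h_{m_2,j_2}).
\end{equation}
Indeed, the set where $\Lambda_{m_2,j_2}(v)\le k+v$ is a terminal interval, and
on it the derivative in $v$ is $2(c-k+u)\ge0$. The same holds with the variables
exchanged. So the minimum is attained at a point where the maxima in
\eqref{eq:H} equal their first arguments throughout the range of integration.
At such a point the objective equals $Q$. Conversely, a split satisfies
\begin{equation}\label{eq:splittight}
 \Lambda_{m_2,j_2}(s)\ge c+u+v>k+s\qquad\text{for }s<v,
\end{equation}
and likewise for $u$. Thus splits attain \eqref{eq:pointwise}, and they satisfy
the equality condition \eqref{eq:tight}.

\begin{theorem}[The least cost]\label{thm:value}
For all parameters in Definition~\ref{def:extremizers}, the pairings $\pi_1$ and
$\pi_2$ are well defined and admissible, with costs $\V_1$ and $\V_2$. The least
cost of an admissible pairing is $\V(p,d,\sigma)$.
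\end{theorem}

\begin{proof}
For each shape in Lemma~\ref{lem:shape}, we bound the cost of an optimal pairing
from below by a value of $\V_1$ or $\V_2$. We then check that
Definition~\ref{def:extremizers} gives equality for every choice of parameters.

\emph{Shape (I).} The negative pairs fill an interval $[a,a+p]$. Let $k$ be the
mass of the positive pairs that span it. Let $m_1$ and $m_2$ be the masses of
those to its left and right, so that $a=2m_1+k$. By comonotonicity, the
spanning pairs have the form \eqref{eq:crossing}, with $u$ nonincreasing and
$v$ nondecreasing. Apply Lemma~\ref{lem:insertion} to $[a+p,1]$ and to the
mirror image of $[0,a]$; if $k=0$, use \eqref{eq:input} instead. The positive
pairs cost at least
\[
 \Phi(m_1)+\Phi(m_2)+\int_0^k
 \bigl\{(k+p+u+v-d)^2+H_{m_1,\xi}(u)+H_{m_2,k-\xi}(v)\bigr\}\de\xi.
\]
By \eqref{eq:pointwise}, the total cost is at least $\V_1(m_1,m_2,k)$.

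The splits that define $\pi_1$ have the required monotonicity, attain
\eqref{eq:pointwise} and satisfy \eqref{eq:tight}. Thus $\pi_1$ exists and has
cost $\V_1$.

\emph{Shape (II): the positive pairs.} Write the supremum of the negative ends
as $p+k$. The interval $[0,p+k]$ consists of the negative ends and of positive
lower ends of mass $k\le q$. The quantile function of the negative ends is
$\xi+z(\xi)$, for a nondecreasing $z\colon[0,p]\to[0,k]$. Let $n$ be the mass of
the nondiagonal negative pairs. By Lemma~\ref{lem:shape}, they join the indices
$\xi$ and $p-\xi$ for $\xi<n$, and $z$ equals a constant $a$ on $(n,p-n)$. If
$n=p/2$, take $a=z(p/2)$. Hence $z$ has the form \eqref{eq:zt}, with
$0\le u\le a$ and $0\le v\le k-a$.

The positive lower end with index $\zeta\in[0,k]$ is $\zeta+p-t(\zeta)$. Its
partner is $p+k+\zeta+w(\zeta)$, for some nondecreasing $w$. Put $m=q-k$. By
Lemma~\ref{lem:insertion} and \eqref{eq:pointwise} with $m_1=0$, the positive
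pairs cost at least
\begin{equation}\label{eq:positive}
 \Phi(m)+\int_0^kJ\bigl(k+t(\zeta),h_{m,k-\zeta}\bigr)\de\zeta.
\end{equation}
Put $\omega(\zeta,t)=\LL(k+t,h_{m,k-\zeta})$. The difference
$\omega(\zeta,t)-k-t$ is nondecreasing in $\zeta$ and nonincreasing in $t$. For
every nondecreasing $z$, the choice
$w(\zeta)=\omega(\zeta,t(\zeta))-k-t(\zeta)$ is therefore nondecreasing. By
\eqref{eq:splittight}, the remaining mass has a balanced pairing, and
\eqref{eq:positive} is attained.

\emph{Shape (II): the negative pairs.} If $u=v=0$, then $t=p-n$ on $(0,a)$ and
$t=0$ on $(a,k)$. In that case the integral in \eqref{eq:positive} is the second
line of \eqref{eq:V2}. In general, by \eqref{eq:Jprime} and Fubini's theorem, it
equals that line plus
\[
 2\int_0^n\Bigl[\int_0^{u(\xi)}\{\omega(s,p-\xi)-d\}\de s
 +\int_0^{v(\xi)}\{\omega(a+s,\xi)-d\}\de s\Bigr]\de\xi.
\]
The negative pairs cost
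\[
 \int_{a+n}^{a+p-n}\kappa(y)\de y-\sigma n^2
 +\int_0^n\bigl\{(p+a+u+v-d)^2-2\sigma u\bigr\}\de\xi.
\]
For each $\xi$, the terms that involve $(u,v)$ add up to the function $Q$ of
Lemma~\ref{lem:scalar}, with $c=p+a$ and
\[
 \Lambda_1(s)=2d+\sigma-\omega(s,p-\xi)\ \text{ on }[0,a],\qquad
 \Lambda_2(s)=2d-\omega(a+s,\xi)\ \text{ on }[0,k-a].
\]

We claim that, for fixed $t$ and all but countably many $L$,
\begin{equation}\label{eq:reciprocity}
 \lambda\{\zeta\in[0,k]:\omega(\zeta,t)<2d-L\}=Z_t(L).
\end{equation}
Put $L'=2d-L$. Outside a countable set of $L$, the left side is the measure of
the set of $\zeta$ with $L'>k+t+h_{m,k-\zeta}(L')$. This set is empty if
$L'\le k+t$. If $L'>k+t$ and $L\le0$, it is all of $[0,k]$. If $L'>k+t$ and
$L>0$, the condition reads
\[
 L'\Bigl(1+\Bigl\lfloor\frac{q-\zeta}{L}\Bigr\rfloor\Bigr)>q+t,
 \qquad\text{that is,}\qquad
 \zeta\le q-L\Bigl\lfloor\frac{q+t}{L'}\Bigr\rfloor.
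\]
All three cases agree with \eqref{eq:Z}, which proves \eqref{eq:reciprocity}.

Lemma~\ref{lem:scalar} therefore applies with $\chi_i=\chi^i_\xi$, and the total
cost is at least $\V_2(a,k,n)$. For $\pi_2$, the splits minimize $Q$ and yield a
nondecreasing $z$, and the positive pairs attain \eqref{eq:positive}. Thus
$\pi_2$ exists and has cost $\V_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The supporting inequalities.} Lemma~\ref{lem:moments} and
Theorem~\ref{thm:value} give \eqref{eq:support}, with equality for
$C_{p,d,\sigma}$. The functions entering Definition~\ref{def:extremizers} are
piecewise affine with finitely many polygonal pieces. Hence the splits, and the
functions $z$ and $t$, are piecewise affine with finitely many pieces. The
unused mass then has a piecewise constant density, so its balanced pairing lies
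on finitely many segments. The same follows for $C_{p,d,\sigma}$.

\emph{Uniqueness.} Let $d>0$, and suppose that two copulas with $\beta=1-2p$
attain equality. So does their average, whose pairing thus satisfies
Lemma~\ref{lem:shape}. Let $\Theta$ be the difference of the two laws of
$(X,Y)$. Regard $X$ and $Y$ as points of two disjoint copies of $[-1,1]$. Call a
coordinate \emph{opening} if $S=1$ and it has the smaller magnitude, and
\emph{closing} otherwise.

By Lemma~\ref{lem:shape}, outside a null set a point $(X,Y)$ is determined by
its opening coordinate, if it has one. It is also determined by any one of its
closing coordinates. Indeed, positive upper ends, diagonal negative ends, and
the lower and upper ends of nondiagonal negative pairs occupy essentially
disjoint sets, and on each of them the partner is a monotone function.

The marginals of $\Theta$ vanish, so its images under the opening and the
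closing coordinates add up to zero. By injectivity, the corresponding images of
the total variation $|\Theta|$ are equal. Comparing their masses gives
\[
 |\Theta|(S=1)=|\Theta|(S=1)+2|\Theta|(S=-1).
\]
Hence $|\Theta|(S=-1)=0$. Comparing the first moments of the magnitudes now
gives $\int(B-A)\de|\Theta|=0$. Positive pairs are not diagonal, so $\Theta=0$.
This completes (i).

\emph{The region.} Fix $b\in[-1,1]$. The coefficients are continuous and affine
on the compact convex set $\CC$. So the maximal rho, as a function of $(f,g)$
and with the value $-\infty$ at unattainable points, is concave and upper
semicontinuous. It is therefore the infimum of its affine majorants. By (i),
$\mathsf B_{p,d,\sigma}$ is the least affine majorant with gradient
$(2d-\sigma,\frac32\sigma)$, and these gradients exhaust $\R^2$. Thus the
maximal rho is $\rhoup(b,f,g)$.

Replacing $V$ by $1-V$ reverses $S$ and exchanges $\mu_+$ and $\mu_-$. It maps
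$(\beta,\phi,\gamma,\rho)$ to $(-\beta,\phi-\frac32\gamma,-\gamma,-\rho)$, which
gives the minimal rho. Mixtures of a maximizer and a minimizer attain the values
in between. This proves (ii).

\emph{Interior points.} At an interior point $(f,g)$, the concave function
$\rhoup(b,\cdot,\cdot)$ has a supporting plane $\mathsf B_{p,d,\sigma}$, and
every maximizer attains equality in \eqref{eq:support}. Suppose that $d\le0$.
By Lemma~\ref{lem:shape}, either all pairs are diagonal, or the positive pairs
are diagonal and fill $[p,1]$. Then $\mu_++\mu_-=\frac12$ or
$\mu_+=\frac12(1-p^2)$. These are the largest values of $\mu_++\mu_-$ and of
$\mu_+$ over all admissible pairings, so by \eqref{eq:mu} the point $(f,g)$ is
not interior. Hence $d>0$, and (iii) follows from (i).
\end{proof}

\subsection{Proofs of the consequences}\label{sec:consequences}

\begin{proof}[Proof of Proposition~\ref{prop:regimes}]
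(i) We show that the negative ends of an optimal pairing fill an interval that
almost no positive pair spans. In shape (I) this follows from \eqref{eq:short}.
In shape (II), let $(x,y)$ be the outermost negative pair in the support, and
suppose that $y>p$. There is then a positive pair $(x',y')$ with $x'<y\le y'$.
Since $y-x\ge p$, \eqref{eq:short} gives $x'\ge x$. Using instead the negative
pair $(x,x')$ and the positive pair $(y,y')$ changes the cost by
$2(y-x')(2d-x-y')<0$. Thus $y=p$, and the negative ends fill $[0,p]$.

For an interval $[a,a+p]$ that is not spanned, the least cost of the positive
pairs is $\Phi(a/2)+\Phi(q-a/2)$. The negative pairs cost
$\int_a^{a+p}\kappa+\int_0^n\psi(p-2\xi)\de\xi$. Every $a\in[0,1-p]$ and
$n\in[0,p/2]$ is feasible, and minimizing gives the formula.

(ii) Since $\psi(p)<0$, a diagonal negative interval of length $p$ is improved
by pairing its endpoints. So an optimal pairing has shape (II). Replacing
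positive pairs $(x,y),(x',y')$ with $y<x'$ by $(x,x'),(y,y')$ changes the cost by
$2(x'-y)(y'-x-2d)$, which is negative for $x>0$. Hence the positive upper ends
fill $[1-q,1]$. With $z$ and $t$ as in the proof of Theorem~\ref{thm:value}, the
positive pairs cost
\[
 \int_0^q(q+t(\zeta)-d)^2\de\zeta=q(q-d)^2+2\int_0^pz(\xi)(q+p-\xi-d)\de\xi.
\]
For $\xi<p/2$, write $z_1=z(\xi)$ and $z_2=z(p-\xi)$, so that
$0\le z_1\le z_2\le q$. Let $\iota=1$ if these two ends belong to diagonal pairs,
in which case $z_1=z_2$, and let $\iota=0$ otherwise. With $n$ and $\delta$ as in
the statement, the total cost is
\[
 q(q-d)^2+\int_0^{p/2}\bigl\{(p-d)^2-2\sigma\xi-(q+\delta)^2+T(\xi)\bigr\}\de\xi,
\]
where
\[
 T(\xi)=(z_1+z_2-q-\delta)^2+2(\xi-n)(z_2-z_1)-\iota\,\psi(p-2\xi).
\]
For $\xi>n$, we have $\psi(p-2\xi)\ge0$ and $T\ge-\psi(p-2\xi)$. Equality holds
for $z_1=z_2=(q+\delta)/2$ and $\iota=1$. For $\xi<n$, put $w=z_1+z_2-q$. Then
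$\psi(p-2\xi)\le0$ and $z_2-z_1\le q-|w|$, so
\[
 T\ge(w-\delta)^2+2(n-\xi)(|w|-q)\ge\delta^2-(|\delta|-n+\xi)_+^2-2q(n-\xi).
\]
Here equality holds for $\iota=0$, $w=\sgn(\delta)(|\delta|-n+\xi)_+$,
$z_1=w_+$ and $z_2=q-(-w)_+$. Since $|\delta|\le q$, these choices give a
nondecreasing $z$, and hence an admissible pairing. Integration yields
\eqref{eq:closed}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
Take
\[
 \delta=\frac{3-\sqrt6}{12},\qquad p=\tfrac12,\qquad
 d=\tfrac12+\delta,\qquad\sigma=\tfrac12-2\delta.
\]
Proposition~\ref{prop:regimes}(ii) applies with $q=\frac14$ and $n=\delta$. It
gives $\V=-\sigma/16-\sigma^3/12+\frac23\delta^3$, and therefore
\[
 \mathsf B_{p,d,\sigma}(0,0)=\tfrac14-\tfrac14\delta+3\delta^2-4\delta^3=r_*.
\]
For the pairing constructed in the preceding proof, $z(\xi)$ equals $\xi$ on
$[0,\delta)$, equals $\frac18+\frac\delta2$ on $[\delta,\frac12-\delta]$, and
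equals $\frac14$ on $(\frac12-\delta,\frac12]$. Consequently
\[
 \mu_+=q^2+2pq-2\int_0^pz(\xi)\de\xi,\qquad
 \mu_-=2\delta^2+\tfrac12\sigma(p+q+\delta),
\]
and both equal $\delta^2-\frac12\delta+\frac3{16}=\frac16$. By \eqref{eq:mu},
its copula has $\beta=\phi=\gamma=0$ and $\rho=r_*$.

Theorem~\ref{thm:main}(i) shows that this copula is the unique maximizer.
Reflection gives the unique minimizer, and mixtures give the whole interval.
Given $U$ with $|2U-1|<2\delta$, each sign $S$ has conditional probability
$\frac12$. Thus $V$ is not a function of $U$, and the copula is not a shuffle.
\end{proof}

\end{document}
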